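\documentclass[12pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newcommand{\W}[1]{\mathcal{W}^{(#1,2)}}

\title{A Short Proof of the Optimal Rate of Spline Boosting with Interval-censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosting can be applied to interval-censored data once each unobserved response is replaced by a censoring unbiased transformation. The main theorem of Bian, Yi and He (2026) states that this procedure, with a smoothing spline learner of degree $r$, has mean squared error $O(n^{-2v/(2v+1)})$ after $O(n^{2r/(2v+1)})$ iterations for targets of Sobolev smoothness $v\geq r$. Its proof depends on asymptotic estimates for spline eigenvalues. We give a short, self-contained proof in which Taylor's formula bounds the variance for every design and Bernoulli's inequality bounds the bias. It covers all $v\geq r$ under the premises used in the original argument. One of those premises, a bound on the spectral coefficients of the target, is presented there as a consequence of Sobolev smoothness. We do not need it when $v=r$. When $v>r$ we state it as a hypothesis, and we show that without it the printed theorem is false, already for the target $x^r$. For $r<v\leq 2r$, we determine exactly which targets attain the rate.
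\end{abstract}

\section{Introduction}
The $L_2$Boost algorithm \citep{Friedman2001,BuhlmannYu2003} builds an estimator by repeatedly smoothing its own residuals. Each iteration lowers the bias and adds variance, so the stopping time determines the accuracy. \cite{BianYiHe2026} extended the algorithm to survival times that are known only to lie between two inspections. Their principal result, Theorem 3 of that paper, is that the resulting methods, $L_2$Boost-CUT and $L_2$Boost-IMP, reach the minimax rate for Sobolev classes when the base learner is a smoothing spline. This paper gives an elementary proof of that rate, together with a correction that its statement requires.

\subsection{Literature Review}
The closest earlier argument is that of \cite{BuhlmannYu2003} for complete data, which \cite{BianYiHe2026} adapt. It imports two-sided estimates of spline eigenvalues from \cite{Utreras1988}, maximizes an auxiliary function to control the bias, and splits the variance into two sums, one of which is compared with an integral. \cite{Cornillon2011} treat the analogous problem for thin-plate splines.

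Other analyses work with general kernels or function spaces. \cite{Raskutti2014} and \cite{Wei2017} use localized complexities, \cite{Lin2019} use integral operators, and \cite{Scholpple2026} use oracle inequalities and entropy numbers. To yield a Sobolev rate, each needs a separate estimate of eigenvalues, effective dimension, or entropy.

Our tools have precedents. Measuring the size of a Sobolev class by piecewise polynomials is classical \citep{Birman1967}. Splitting a kernel into a finite-dimensional part and a uniformly small remainder was used by \cite{Vakili2021} to bound information gain; see \cite{Janz2026} and \cite{Kalogridis2026} for recent bounds on effective dimensions. Our bias bound is the usual one for iterated Tikhonov regularization under a source condition \citep{Engl1996}. Finally, \cite{Rice1983} showed that boundary effects dominate the bias of a single cubic smoothing spline unless the target satisfies boundary conditions. Our correction shows that their phenomenon persists under boosting.

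\subsection{Our Contributions}
\begin{itemize}
\item We bound the trace of the boosting operator directly, by Taylor's formula and Bessel's inequality (Proposition \ref{prop1}). This replaces both the imported estimate of eigenvalue decay and its summation, and it holds for arbitrary distinct design points.
\item We deduce a finite-sample error bound with explicit constants (Proposition \ref{prop2}) and the optimal rate for all $v\geq r$ (Theorem \ref{thm1}). These three short proofs make up the whole argument. They use no result of \cite{BianYiHe2026}, \cite{BuhlmannYu2003}, or \cite{Utreras1988}.
\item We make explicit two premises of the original proof: a moment condition on the transformed responses and, for $v>r$, a coefficient bound. Theorem \ref{thm1} therefore differs from the printed statement. Separately from its proof, we show that neither premise can simply be deleted (Theorem \ref{thm2} and Section \ref{subsec: plug}).
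\end{itemize}

\section{Preliminaries}
Let $Y_1,\ldots,Y_n$ be survival times and let $g$ be a given transformation. The features $X_1<\cdots<X_n$ are treated as fixed points of a compact interval, which we take to be $[0,1]$. The model is
\begin{equation}\label{eq: model}
g(Y_i)=\phi(X_i)+\epsilon_i\quad\text{for }i=1,\ldots,n,
\end{equation}
with independent errors of mean zero and variance at most $\sigma^2$.

For a function $h$ on $[0,1]$, write $\vec h=(h(X_1),\ldots,h(X_n))^\top$, let $D^jh$ be its $j$th derivative, and let $\|h\|$ be its $L_2[0,1]$ norm. For a positive integer $v$, the Sobolev space $\W{v}$ consists of those $h$ for which $D^{v-1}h$ is absolutely continuous and $\|D^vh\|<\infty$. On $\mathbb R^n$ we use the inner product $\ip{y}{z}=n^{-1}y^\top z$ and its norm $\|\cdot\|_n$. The symbol $\preceq$ denotes the positive semidefinite order. Positive constants $c$ and $C$ may change from line to line but never depend on $n$.

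\section{Problem and Methodology}
\subsection{Interval-censored Data}
For subject $i$ we observe only an interval $(L_i,R_i]$ containing $Y_i$, possibly with $R_i=\infty$. Subjects are independent, and censoring is conditionally independent: given the observed interval, $Y_i$ follows its law given $X_i$, conditioned to lie in that interval. If $S(y|X_i)$ is the conditional survivor function, the censoring unbiased transformation \citep{FanGijbels1994,BianYiHe2026} is
\begin{equation*}
\tilde Y_i=E\{g(Y_i)|L_i,R_i,X_i\}=\frac{\int_{(L_i,R_i]}g(y)\,dS(y|X_i)}{S(R_i|X_i)-S(L_i|X_i)}.
\end{equation*}
An exact observation gives $\tilde Y_i=g(Y_i)$. Let $\hat Y_i$ be the same quantity computed from an estimate $\hat S$ of $S$, and put $\vec Y=(\hat Y_1,\ldots,\hat Y_n)^\top$.

Censoring enters the analysis only through the condition
\begin{equation}\label{eq: moments}
E(\vec Y)=\vec\phi\quad\text{and}\quad\cov(\vec Y)\preceq\sigma^2I.
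\end{equation}
It holds when $\hat S=S$, because the $\tilde Y_i$ are independent and conditioning preserves means without increasing variances. For estimated $S$, \cite{BianYiHe2026} use (\ref{eq: moments}) in the proof of their Proposition 4, in the stronger form where the covariance is a multiple of $I$. Section \ref{subsec: plug} treats estimates for which it fails.

\subsection{Base Learners and the Boosting Operator}
Let $1\leq r<n$ and $\lambda>0$. Given $y\in\mathbb R^n$, the smoothing spline learner of degree $r$ returns the $h\in\W{r}$ that minimizes
\begin{equation}\label{eq: spline}
\|y-\vec h\|_n^2+\lambda\|D^rh\|^2.
\end{equation}
Its fitted values are $\Psi y$ with $\Psi=(I+\lambda K)^{-1}$, where $K$ is the symmetric penalty matrix constructed in Appendix \ref{app: ss}. Its degrees of freedom are $df=\tr\Psi$. Let $0=\kappa_1=\cdots=\kappa_r<\kappa_{r+1}\leq\cdots\leq\kappa_n$ be the eigenvalues of $K$, with eigenvectors $Q_l$ that are orthonormal in the Euclidean sense. Then $\Psi$ has eigenvalues $\lambda_l=(1+\lambda\kappa_l)^{-1}$. We write $\mu_l=Q_l^\top\vec\phi$.

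The $L_2$Boost-CUT and $L_2$Boost-IMP methods share the regression iterates $\vec f^{(0)}=\Psi\vec Y$ and $\vec f^{(t)}=\vec f^{(t-1)}+\Psi(\vec Y-\vec f^{(t-1)})$. Every step multiplies the residual by $I-\Psi$, so, as \cite{BuhlmannYu2003} observed,
\begin{equation*}
\vec f^{(t)}=B^{(t)}\vec Y\quad\text{with}\quad B^{(t)}=I-(I-\Psi)^{t+1}.
\end{equation*}
Accuracy is measured by the mean squared error $\MSE(t)=E\|\vec f^{(t)}-\vec\phi\|_n^2$.

\section{Theoretical Results}
Conditions (C1)--(C4) are collected in Appendix \ref{app: rc}, and the proofs are in Appendix \ref{app: proofs}.

\subsection{Regression}
The first result controls the degrees of freedom of the boosted fit.

\begin{proposition}\label{prop1}
For any distinct design points, any $\lambda>0$, and all integers $t\geq0$ and $N\geq1$,
\begin{equation*}
\tr B^{(t)}\leq rN+\frac{t+1}{\lambda}N^{1-2r}.
\end{equation*}
\end{proposition}

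The first term counts piecewise polynomials on $N$ intervals, and the second pays for the Taylor remainder. Balancing them bounds the variance and leads to the next result.

\begin{proposition}\label{prop2}
Assume (\ref{eq: moments}). Let $v\geq r$ and $M_v=n^{-1}\sum_{l>r}\kappa_l^{v/r}\mu_l^2$. For any distinct design points, any $\lambda>0$, and any $t$ with $2r(t+1)\geq v$,
\begin{equation*}
\MSE(t)\leq M_v\left\{\frac{v\lambda}{2r(t+1)}\right\}^{v/r}+\frac{(r+1)\sigma^2}{n}\left\lceil\left(\frac{t+1}{\lambda}\right)^{1/(2r)}\right\rceil,
\end{equation*}
where the two terms bound the squared bias and the variance, respectively.
\end{proposition}

For $v=r$, we have $M_r\leq\|D^r\phi\|^2$. For $v>r$, we use the coefficient bound on which the proof of Theorem 3 in \cite{BianYiHe2026} rests:
\begin{equation}\label{eq: coef}
n^{-1}\sum_{l=r+1}^n\mu_l^2\,l^{2v}\leq M\quad\text{for all }n.
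\end{equation}
This is condition (C4). Conditions (C1)--(C3) are the moment condition (\ref{eq: moments}), quasi-uniformity of the design, and the use of a fixed learner.

\begin{theorem}\label{thm1}
Assume conditions (C1)--(C3), and let $\phi\in\W{v}$ with $v\geq r$. If $v>r$, assume also condition (C4). Then, for $t_n=\lceil n^{2r/(2v+1)}\rceil$,
\begin{equation*}
\MSE(t_n)=O\left(n^{-2v/(2v+1)}\right).
\end{equation*}
If $v=r$ and $\lambda$ is fixed, the design condition (C2) may be omitted.
\end{theorem}

Both the rate and the number of iterations are those of Theorem 3 in \cite{BianYiHe2026}. As in that paper, the assertion is an upper bound, and it is called optimal because it matches the classical minimax rate for fully observed responses \citep{Speckman1985}.

\subsection{Boundary Conditions}
\cite{BianYiHe2026} assert that (\ref{eq: coef}) holds for every $\phi\in\W{v}$. A direct calculation shows otherwise. Take $r=1$, $X_i=(i-1/2)/n$, and $\phi(x)=x$. Then $\ip{z}{Kz}=n\sum_i(z_{i+1}-z_i)^2$ and $K\vec\phi=n(-1,0,\ldots,0,1)^\top$. For $1\leq j<n$, the vector $Q_{j+1}$ has entries $(2/n)^{1/2}\cos(\pi jX_i)$, and $\kappa_{j+1}=4n^2\sin^2\{\pi j/(2n)\}$. For odd $j\leq n/2$, it follows that
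\begin{equation*}
n^{-1}\mu_{j+1}^2=8\cos^2\{\pi j/(2n)\}/\kappa_{j+1}^2\geq4(\pi j)^{-4},
\end{equation*}
so (\ref{eq: coef}) fails for every $v\geq2$. The next theorem shows that the rate itself can fail, for every $r$.

\begin{theorem}\label{thm2}
Assume conditions (C1)--(C3), and let $\phi\in\W{v}$ with $v>r$.
\begin{itemize}
\item[(a)] Suppose that $D^q\phi$ is nonzero at $0$ or at $1$ for some integer $q$ with $r\leq q<\min(v,2r)$, and take the least such $q$. Then every sequence $t_n=O(n^{2r/(2v+1)})$ satisfies $\MSE(t_n)\geq cn^{-(2q+1)/(2v+1)}$ for large $n$.
\item[(b)] If $v\leq2r$ and $D^q\phi(0)=D^q\phi(1)=0$ for $r\leq q<v$, then the conclusion of Theorem \ref{thm1} holds without condition (C4).
\end{itemize}
\end{theorem}

Since $2q+1<2v$ in part (a), the target $\phi(x)=x^r$ contradicts the printed theorem for every $v>r$. This happens even when $S$ is known or no response is censored, so the same correction applies to the complete-data statement. For example, consider cubic splines ($r=2$) and $\phi\in\W{3}$. The rate $n^{-6/7}$ is reached within $O(n^{4/7})$ iterations if and only if $\phi''(0)=\phi''(1)=0$.

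\subsection{Estimated Survivor Function}\label{subsec: plug}
The moment condition can be exchanged for a requirement on the accuracy of $\hat S$.

\begin{corollary}\label{coro1}
Let $\hat S$ be any estimator, possibly computed from the same data, and let $e_n=n^{-1}\sum_{i=1}^nE\{(\hat Y_i-\tilde Y_i)^2\}$. Under the assumptions of Theorem \ref{thm1} other than (C1), we have $\MSE(t_n)\leq Cn^{-2v/(2v+1)}+2e_n$.
\end{corollary}

Consistency of $\hat S$ alone does not give the rate. Let $g(y)=y$, let $Y_i$ be uniform on $(0,2)$, and inspect every subject at times 1 and 2. Let $\hat S$ have density $\{1+\gamma_n(2y-2j-1)\}/2$ on $(j,j+1]$ for $j=0,1$, where $\gamma_n=1/\log n$. Then $\hat S\to S$ uniformly, but $\hat Y_i=\tilde Y_i+\gamma_n/6$. Because $\phi\equiv1$ and $B^{(t)}$ preserves constant vectors, $\MSE(t)\geq\gamma_n^2/36$ for all $t$.

\section{Discussion}
The variance of boosting is controlled by a trace, and a trace may be computed in any orthonormal basis. Choosing a basis adapted to piecewise polynomials removes the need to know how fast the eigenvalues of $\Psi$ decay. The opposite inequality, which follows from testing $K$ on bump functions, serves only to translate (\ref{eq: coef}) and a fixed $df$ into bounds on $M_v$ and $\lambda$.

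Since (\ref{eq: moments}) allows unequal variances, the results also cover the linear iteration for survival status, where $g(Y)=2\cdot\mathbf 1(Y>s)-1$ and $\sigma^2=1$. We do not analyze the variant that truncates the fit at every step. Nor do we bound $e_n$ for any particular estimator, or characterize by their derivatives the targets that attain the rate when $v>2r$.

\appendix
\numberwithin{equation}{section}
\section*{Appendices: Technical Details}

\section{Regularity Conditions}\label{app: rc}
\begin{itemize}
\item[(C1)] The transformed responses satisfy (\ref{eq: moments}), with $\sigma^2$ independent of $n$.
\item[(C2)] For a constant $A\geq1$, every gap $X_{i+1}-X_i$ lies in $[1/(An),A/n]$, and $X_1$ and $1-X_n$ are at most $A/n$.
\item[(C3)] Either $\lambda>0$ or $df>r$ is held fixed as $n$ grows.
\item[(C4)] The bound (\ref{eq: coef}) holds for a constant $M$.
\end{itemize}
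Condition (C2) restates Assumption (A) of \cite{BuhlmannYu2003}, which asks that $\sup_x\min_i|x-X_i|/\min_{i\neq j}|X_i-X_j|$ stay bounded. The two are equivalent because the numerator is at least $1/(2n)$ and the denominator is at most $1/(n-1)$. Condition (C3) covers both ways in which \cite{BianYiHe2026} specify the learner.

\section{Smoothing Splines}\label{app: ss}
We recall the standard construction of $K$. A nonzero polynomial of degree less than $r$ cannot vanish at all the design points, so $\W{r}$ is a Hilbert space with squared norm $\|\vec h\|_n^2+\|D^rh\|^2$. For $z\in\mathbb R^n$, let $s_z$ be the unique interpolant of $z$ that is orthogonal to the closed subspace $\{w:\vec w=0\}$. This is the natural spline, and it is linear in $z$. Define $K$ by $\ip{y}{Kz}=\int_0^1D^rs_y\,D^rs_z$. Orthogonality to $w=h-s_{\vec h}$ gives, for every $h\in\W{r}$,
\begin{equation}\label{eq: K}
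\ip{\vec h}{Kz}=\int_0^1D^rh\,D^rs_z\quad\text{and}\quad\ip{\vec h}{K\vec h}\leq\|D^rh\|^2,
\end{equation}
with equality in the second relation exactly when $h=s_{\vec h}$. The null space of $K$ consists of the value vectors of polynomials of degree less than $r$. By (\ref{eq: K}), minimizing (\ref{eq: spline}) amounts to minimizing $\|y-z\|_n^2+\lambda\ip{z}{Kz}$ over $z=\vec h$. Hence $\Psi=(I+\lambda K)^{-1}$.

\section{Proofs of Theoretical Results}\label{app: proofs}
Throughout, $k=t+1$ and $B=B^{(t)}$. Bernoulli's inequality gives $0\leq1-(1-\lambda_l)^k\leq\min(1,k\lambda_l)$, that is,
\begin{equation}\label{eq: order}
0\preceq B\preceq I\quad\text{and}\quad B\preceq k\Psi.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop1}]
Partition $[0,1]$ into $N$ intervals of length $1/N$. Let $V\subseteq\mathbb R^n$ consist of the value vectors of functions that are polynomials of degree less than $r$ on each interval, so that $\dim V\leq rN$. Let $\{z_j\}$ be a basis of $V^\perp$ that is orthonormal for $\ip{\cdot}{\cdot}$. Completing it by an orthonormal basis of $V$ and using (\ref{eq: order}), we get
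\begin{equation}\label{eq: split}
\tr B\leq rN+k\sum_j\ip{z_j}{\Psi z_j}.
\end{equation}

Let $a_i$ be the left endpoint of the interval containing $X_i$, and define $G(u)\in\mathbb R^n$ by $G_i(u)=\mathbf 1(a_i<u<X_i)(X_i-u)^{r-1}/(r-1)!$. Then $\int_0^1G_i^2\leq N^{1-2r}$, and Taylor's formula on each interval says that
\begin{equation}\label{eq: taylor}
\vec h-\int_0^1G(u)D^rh(u)\,du\in V\quad\text{for all }h\in\W{r}.
\end{equation}
For $z\in V^\perp$, take $h=s_{\Psi z}$. Since $z=\vec h+\lambda K\vec h$, we have $\ip{z}{\Psi z}=\ip{z}{\vec h}\geq\lambda\|D^rh\|^2$. Therefore
\begin{equation*}
\ip{z}{\Psi z}^2=\left\{\int_0^1\ip{z}{G(u)}D^rh(u)\,du\right\}^2\leq\frac{\ip{z}{\Psi z}}{\lambda}\int_0^1\ip{z}{G(u)}^2\,du,
\end{equation*}
where the first step uses (\ref{eq: taylor}) and the second is the Cauchy--Schwarz inequality. Cancel one factor $\ip{z}{\Psi z}$, sum over $z=z_j$, and apply Bessel's inequality:
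\begin{equation*}
\sum_j\ip{z_j}{\Psi z_j}\leq\lambda^{-1}\int_0^1\|G(u)\|_n^2\,du\leq\lambda^{-1}N^{1-2r}.
\end{equation*}
Substitution into (\ref{eq: split}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
Because $E(\vec Y)=\vec\phi$,
\begin{equation}\label{eq: bv}
\MSE(t)=\|(I-B)\vec\phi\|_n^2+n^{-1}\tr\{B\cov(\vec Y)B\}.
\end{equation}
By (\ref{eq: moments}) and $B^2\preceq B$, the second term is at most $\sigma^2n^{-1}\tr B$. Proposition \ref{prop1} with $N=\lceil(k/\lambda)^{1/(2r)}\rceil$ gives $\tr B\leq(r+1)N$.

The first term equals $n^{-1}\sum_{l>r}(1-\lambda_l)^{2k}\mu_l^2$. Put $\alpha=v/r$. As $2k/\alpha\geq1$, Bernoulli's inequality gives, for $l>r$,
\begin{equation*}
(1-\lambda_l)^{-2k/\alpha}=\left(1+\frac1{\lambda\kappa_l}\right)^{2k/\alpha}\geq\frac{2k}{\alpha\lambda\kappa_l}.
\end{equation*}
Hence the first term is at most $\{\alpha\lambda/(2k)\}^\alpha M_v$.
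\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
If $M_v\leq C$ and $c\leq\lambda\leq C$, then both terms in Proposition \ref{prop2} are $O(n^{-2v/(2v+1)})$ at $t=t_n$. By (\ref{eq: K}), $M_r=\ip{\vec\phi}{K\vec\phi}\leq\|D^r\phi\|^2$. This settles the case of $v=r$ and fixed $\lambda$, for every design.

For the remaining cases, we check that condition (C2) implies
\begin{equation}\label{eq: kappa}
\kappa_l\leq Cl^{2r}\quad\text{for }l=1,\ldots,n.
\end{equation}
Let $m=\lfloor n/l\rfloor\geq n/(2l)$ and $d=1/(4Al)$. The points $X_m,X_{2m},\ldots,X_{lm}$ are at least $2d$ apart. Fix a smooth function $b$ that is supported in $(-1,1)$ and equals 1 on $[-1/2,1/2]$, and put $b_j(x)=b\{(x-X_{jm})/d\}$ for $j=1,\ldots,l$. These functions have disjoint supports, and $\|D^rb_j\|^2\leq Cd^{1-2r}$. At least $nd/(2A)$ design points lie within $d/2$ of $X_{jm}$, so $\|\vec b_j\|_n^2\geq d/(2A)$. By (\ref{eq: K}), $\ip{z}{Kz}\leq Cd^{-2r}\|z\|_n^2$ on the $l$-dimensional span of the $\vec b_j$. The min--max principle yields (\ref{eq: kappa}).

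For $v>r$, condition (C4) and (\ref{eq: kappa}) give $M_v\leq CM$. If $df>r$ is fixed, Proposition \ref{prop1} with $t=0$ and $N=1$ gives $\lambda\leq1/(df-r)$. Also, with $l=\lceil2df\rceil$ and $n\geq l$, we have $df\geq l/(1+\lambda\kappa_l)$, so $\lambda\geq1/\kappa_l\geq c$.
\end{proof}

The proof of the main theorem is now complete. For Theorem \ref{thm2}, we need a standard type of sampling inequality. For an interval $J$, write $\|h\|_{n,J}^2=n^{-1}\sum_{X_i\in J}h(X_i)^2$ and $\|h\|_J^2=\int_Jh^2$.

\begin{lemma}\label{lemma1}
Assume condition (C2), and let $J\subseteq[0,1]$ be a closed interval of length $\eta\geq4rA/n$. With $C$ depending only on $r$ and $A$, the following hold.
\begin{itemize}
\item[(a)] If $0\leq j<2r$ and $h\in\W{\max(j,1)}$, then the average of $D^jh$ under some probability measure on $J$ has absolute value at most $C\eta^{-j-1/2}\|h\|_{n,J}$. For $j\geq1$, this measure has a density.
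\item[(b)] If $0\leq j<r$ and $h\in\W{r}$, then $\sup_J|D^jh|\leq C\eta^{-j-1/2}(\|h\|_{n,J}+\eta^r\|D^rh\|_J)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $m=\lfloor n\eta/(4rA)\rfloor\geq n\eta/(8rA)$. The interval $J$ contains at least $n\eta/A-1\geq2rm$ design points. Take $2rm$ consecutive ones and group them by index modulo $m$. In one group, the sum of the $h(X_i)^2$ is at most $(n/m)\|h\|_{n,J}^2\leq C\eta^{-1}\|h\|_{n,J}^2$. Its $2r$ points are at least $m/(An)\geq c\eta$ apart. The divided difference of $h$ on $j+1$ of them is therefore at most $C\eta^{-j-1/2}\|h\|_{n,J}$ in absolute value. For $j=0$, it is a value of $h$. For $j\geq1$, it equals $1/j!$ times the integral of $D^jh$ against a probability density supported between the extreme nodes, by the Peano representation of divided differences \citep{deBoor2001}. This proves (a).

Part (a) gives $\sup_J|D^jh|\leq C\eta^{-j-1/2}\|h\|_{n,J}+\int_J|D^{j+1}h|$ for $j<r$. The integral is at most $\eta^{1/2}\|D^rh\|_J$ if $j=r-1$, and at most $\eta\sup_J|D^{j+1}h|$ otherwise. Downward induction on $j$ proves (b).
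\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By the preceding proof of Theorem \ref{thm1}, $c\leq\lambda\leq C$. In part (a) we bound the squared bias in (\ref{eq: bv}) from below. It is nonincreasing in $t$, so we may increase $t_n$ to at least $\lceil n^{2r/(2v+1)}\rceil$. In both parts, then, $\delta=(\lambda/k)^{1/(2r)}$ has exact order $n^{-1/(2v+1)}$. In view of (\ref{eq: bv}) and the variance bound in Proposition \ref{prop2}, it suffices to show for large $n$ that $\|(I-B)\vec\phi\|_n$ is at least $c\delta^{q+1/2}$ in part (a), and at most $C\delta^v$ in part (b).

We begin with two facts used in both parts. For $l>r$, put $x_l=\delta^{2r}\kappa_l$ and $\rho_l=(1-\lambda_l)^k=\{1+1/(kx_l)\}^{-k}$. Bernoulli's inequality gives $\rho_l\leq x_l$ and $1-\rho_l\leq1/x_l$. Thus $1-\rho_l$ and $\rho_l/x_l$ both lie in $[0,\min(1,1/x_l)]$. Let $\|y\|_n\leq1$, and let $z$ be either $By$ or $\delta^{-2r}K^+(I-B)y$, where $K^+$ is the Moore--Penrose inverse. Then $\|z\|_n\leq1$ and $\delta^{2r}\|D^rs_z\|^2=\delta^{2r}\ip{z}{Kz}\leq1$. Applying Lemma \ref{lemma1}(b) on $\lceil1/\delta\rceil$ equal subintervals of $[0,1]$, we obtain
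\begin{equation}\label{eq: deriv}
\sup_{[0,1]}|D^js_z|\leq C\delta^{-j-1/2}\quad\text{and}\quad\|D^js_z\|\leq C\delta^{-j}\quad\text{for }0\leq j<r,
\end{equation}
where the second bound comes from squaring, integrating, and summing the local estimates.

Next, suppose that $r\leq p\leq\min(v,2r)$ and that $D^j\phi$ vanishes at both endpoints for $r\leq j<p$. Integrating (\ref{eq: K}) by parts $p-r$ times gives
\begin{equation}\label{eq: parts}
\ip{\vec\phi}{Kz}=(-1)^{p-r}\int_0^1D^p\phi\,D^{2r-p}s_z.
\end{equation}

For part (b), take $p=v$ and $z=\delta^{-2r}K^+(I-B)y$. Since $I-B$ vanishes on the null space of $K$, we have $(I-B)y=\delta^{2r}Kz$. By (\ref{eq: parts}) and (\ref{eq: deriv}),
\begin{equation*}
\ip{(I-B)\vec\phi}{y}=\delta^{2r}\ip{\vec\phi}{Kz}\leq\delta^{2r}\|D^v\phi\|\,\|D^{2r-v}s_z\|\leq C\delta^v.
\end{equation*}
Taking the supremum over $y$ proves part (b).

For part (a), we may assume by reflection that $\beta=D^q\phi(0)\neq0$. Take $p=q$ and $z=By$ in (\ref{eq: parts}), and integrate by parts once more, keeping the boundary terms. This is allowed because $q<\min(v,2r)$. By (\ref{eq: deriv}),
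\begin{equation*}
|\ip{\vec\phi}{KBy}|\leq C\sup_{[0,1]}|D^{2r-q-1}s_z|\leq C\delta^{q+1/2-2r}.
\end{equation*}
As $KB$ is symmetric, the vector $\xi=KB\vec\phi$ satisfies $\|\xi\|_n\leq C\delta^{q+1/2-2r}$.

Let $f=s_{B\vec\phi}$ be the boosted fit to noiseless data. By (\ref{eq: K}), $\int_0^1D^rh\,D^rf=\ip{\vec h}{\xi}$ for all $h\in\W{r}$. Choose $h(x)=\int_x^1(u-x)^{r-1}w(u)\,du/(r-1)!$ with $w\in L_2[0,1]$ arbitrary, so that $D^rh=(-1)^rw$. This identifies $D^rf$, and differentiating $q-r$ more times gives, almost everywhere,
\begin{equation*}
D^qf(u)=\frac{(-1)^r}{n}\sum_{X_i<u}\xi_i\frac{(u-X_i)^{2r-1-q}}{(2r-1-q)!}.
\end{equation*}
Let $\eta=\theta\delta$ for a constant $\theta\in(0,1)$. For large $n$, at most $2An\eta$ design points lie in $[0,\eta]$. The Cauchy--Schwarz inequality then shows that, almost everywhere on $[0,\eta]$,
\begin{equation*}
|D^qf|\leq C\eta^{2r-q-1/2}\|\xi\|_n\leq C\theta^{2r-q-1/2}\leq C\theta^{1/2},
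\end{equation*}
with $C$ independent of $\theta$. Fix $\theta$ so that this bound is at most $|\beta|/4$. Since $D^q\phi$ is continuous, $D^q(\phi-f)$ is within $|\beta|/2$ of $\beta$ almost everywhere on $[0,\eta]$ for large $n$. Lemma \ref{lemma1}(a), with $j=q$ and $h=\phi-f$, now gives
\begin{equation*}
|\beta|/2\leq C\eta^{-q-1/2}\|(I-B)\vec\phi\|_n,
\end{equation*}
which is the required lower bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro1}]
The vector $\tilde Y=(\tilde Y_1,\ldots,\tilde Y_n)^\top$ satisfies (\ref{eq: moments}). By (\ref{eq: order}), $B$ is a contraction, so $\|B\vec Y-\vec\phi\|_n^2\leq2\|B\tilde Y-\vec\phi\|_n^2+2\|\vec Y-\tilde Y\|_n^2$. Take expectations and apply Theorem \ref{thm1} to the first term.
\end{proof}

\end{document}
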